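# Minimax rates for testing the convexity of a density level set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ independent observations from a density $f$ on $\mathbb R^d$, $d\ge2$, and a level $\lambda>0$, we test whether $\{f\ge\lambda\}$ is convex. Under the null hypothesis nothing else is assumed about $f$. The alternatives belong to a $\beta$-Hölder ball of known, sufficiently large radius, and their separation from the null is measured in sup-norm. We determine the exact order of the minimax separation for every $\beta>0$ and $d\ge2$, with two exceptions where our bounds differ by a factor $(\log n)^2$: $d=4$ with $\beta\ge4$, and $d\ge5$ with $\beta=2d/(d-2)$. The exponent has up to four regimes and is constant beyond an explicit smoothness. All the upper bounds are attained by one test, which is valid in finite samples and does not depend on $\beta$.

**key words:** density level sets, convexity, minimax testing, adaptation.

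# 1 Introduction, notation and hypotheses

## 1.1 Introduction

Aaron [1] tests the convexity of a support by means of the largest empty ball centred in the convex hull of the sample. The method was developed further in [2]. It needs a density bounded away from zero on its support, and some such condition is necessary [8]. The conclusion of [1] therefore asks whether, without that condition, one can test the convexity of a level set
$$E_\lambda=\{x: f(x)\ge\lambda\}.$$
We show that one can, and we determine how small a departure from convexity can be detected.

Two difficulties are new. First, observations also fall outside $E_\lambda$, so a dent need not leave an empty ball. Second, the null hypothesis constrains only the sign of $f-\lambda$, and smoothing does not preserve this constraint. A non-convex level set of a kernel estimator is therefore not in itself evidence against the null.

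The closest earlier work is of three kinds.

- Hartigan [12], Polonik [17] and Tsybakov [20] estimate level sets under convexity or smoothness assumptions, and [12, 17] also propose excess mass tests of multimodality. For $1<\beta\le2$ our exponent is the one that appears in [20] for estimating a $\beta$-smooth contour across which $f$ varies linearly.
- Minimax tests of qualitative hypotheses are well understood in dimension one [9, 14]. In higher dimension there are tests of directional monotonicity [11], of log-concavity [10] and of concavity of a regression function [19]. These concern other hypotheses.
- In property testing [4, 7, 18], the convexity of a set is tested from points that carry exact membership labels. We have no such labels.

We know of no earlier minimax rate for testing the convexity of a given level set.

Put $\beta_*=4$ if $d\le4$ and $\beta_*=2d/(d-2)$ if $d\ge4$. Apart from the logarithms specified in Section 1.3, the separation rate is $n^{-1/\kappa}$, with $\kappa$ as follows.

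| smoothness | $\kappa$ | hardest alternative |
|---|---|---|
| $0<\beta\le1$ | $2+\dfrac d\beta$ | a bump at an unknown place |
| $1\le\beta\le2$ | $3+\dfrac{d-1}\beta$ | a dent that can be repaired in a thin layer |
| $2\le\beta\le\beta_*$ | $\dfrac{d+10}4+\dfrac d{2\beta}$ | a dent that is an average of null densities |
| $\beta\ge\beta_*$ | the value at $\beta_*$ | a polynomial dent ($d\le4$) or a small island ($d\ge4$) |

However smooth the alternative, one therefore cannot beat $n^{-4/13}$ for $d=2$, $n^{-8/29}$ for $d=3$, or $n^{-2/(d+4)}$ for $d\ge4$.

Section 2 presents the test and the geometric theorem behind its power. Section 3 gives the lower bounds. The proofs are in the appendices.

## 1.2 Hypotheses

We observe independent $X_1,\dots,X_n$ with density $f$ on $\mathbb R^d$, where $d\ge2$. We fix $\lambda>0$ and $\alpha\in(0,1/2)$.

The null class $\mathcal C_\lambda$ consists of all densities $g$ such that $\{g\ge\lambda\}$ is convex, possibly empty. They may be discontinuous or unbounded, and their support is arbitrary.

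Smoothness is used only to describe the power. Let $k=\lceil\beta\rceil-1$. The class $\Sigma(\beta,L)$ consists of the densities whose partial derivatives of orders $0,\dots,k$ are bounded by $L$, those of order $k$ being $(\beta-k)$-Hölder with constant $L$.

## 1.3 Notations

- $V(A)$ is the volume of $A$, $\mathcal H(A)$ is its convex hull, and $\mathcal B(x,r)$ is a closed ball. The Euclidean norm is $|\cdot|$.
- The *defect* of $f$ at level $\lambda$ is
$$D_\lambda(f)=\sup\{\rho>0:\ \mathcal H(\{f\ge\lambda+\rho\})\text{ meets }\{f\le\lambda-\rho\}\},\qquad \sup\emptyset=0 .$$
It equals the sup-norm distance from $f$ to the functions whose level set at $\lambda$ is convex. Indeed, if the two sets meet, no such function is at distance less than $\rho$. If they do not, add $\rho$ to $f$ on the hull and subtract $\rho$ elsewhere.
- $r_n=(\log n/n)^{1/\kappa}$ if $\beta\le1$, and $r_n=n^{-1/\kappa}$ if $\beta>1$.
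- The pair $(\beta,d)$ is *critical* if $d=4$ and $\beta\ge4$, or if $d\ge5$ and $\beta=\beta_*$. We put $\bar r_n=r_n(\log n)^2$ for critical pairs and $\bar r_n=r_n$ otherwise.
- $c$ and $C$ are positive constants that may change from line to line. They never depend on $n$, $\rho$ or $f$.

# 2 Test for convexity of a level set

## 2.1 The statistic

Part of the sample is used to estimate $f$ and to find sets on which the estimate disagrees with every null density. We reject if the remaining data *confirm* the estimate on these sets. Learning a distribution and then checking the fit is an idea used in [3], and the quadratic statistic below is of a standard type [6, 13]. What is specific to convexity is the choice of the sets.

A *system* is a finite list $W=(A_1,\dots,A_N)$ of disjoint non-empty sets, each a finite union of dyadic cubes. There are countably many systems, and we fix an enumeration of them. For a locally integrable function $\varphi$, let $\varphi[W]=(\int_{A_j}\varphi)_{j\le N}$, and use the same notation for measures. Define
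$$\|W\|=\Big(\sum_jV(A_j)^2\Big)^{1/2},\qquad \Delta(W,\varphi)=\inf_{g\in\mathcal C_\lambda}\big|\varphi[W]-g[W]\big| .$$
The *margin* and the *strength* of $W$ are
$$\operatorname{mar}(W,\varphi)=\frac{\Delta(W,\varphi)}{\|W\|},\qquad \operatorname{str}(W,\varphi)=\frac{\Delta(W,\varphi)^2}{\|W\|}.$$

Take three disjoint blocks of $m=\lfloor n/3\rfloor$ observations. The first gives the estimator $\hat f$ of Section 2.2. The other two give empirical measures $P'$ and $P''$. Call $W$ *admissible* if
$$m\operatorname{str}(W,\hat f)\ge100\,\|\hat f\|_\infty/\alpha .$$
If no system is admissible, we accept convexity. Otherwise, let $\hat W$ be the first admissible system whose margin for $\hat f$ is at least half the supremum over admissible systems. Put
$$U_n=\big\langle P'[\hat W]-\hat f[\hat W],\ P''[\hat W]-\hat f[\hat W]\big\rangle .$$
The test has critical region
$$\{U_n\le\Delta(\hat W,\hat f)^2/2\}.$$

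**Theorem 1.** *Let $L>0$. The test depends on $(\lambda,\alpha,L)$ but not on $\beta$, and it has the following properties.*

- *(i) For every $n\ge6$ and every $f\in\mathcal C_\lambda$, it rejects with probability at most $\alpha$.*
- *(ii) For every $\beta>0$ there are $C$ and $n_0$ such that, for $n\ge n_0$, it rejects with probability at least $1-\alpha$ under every $f\in\Sigma(\beta,L)$ with $D_\lambda(f)\ge C\bar r_n$.*

*Remark.* For a regular level, (ii) can be expressed through the Hausdorff distance $\delta_\lambda$ between $E_\lambda$ and its convex hull, which is the measure of non-convexity behind [1]. Suppose that $\beta>1$, that $E_\lambda\ne\emptyset$, and that $|\nabla f|\ge a_0$ on $\{|f-\lambda|\le a_0\}$. Let $D_\lambda(f)<s\le a_0$. By following the gradient, one sees that each point of $\mathcal H(E_\lambda)$ is within $s/a_0$ of $\mathcal H(E_{\lambda+s})\subset E_{\lambda-s}$, and hence within $2s/a_0$ of $E_\lambda$. Thus $D_\lambda(f)\ge a_0\min(1,\delta_\lambda/2)$, and the test detects $\delta_\lambda$ of order $\bar r_n$.

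## 2.2 Choice of the density estimator

We use Lepski's method [15]. Let $K$ be a $C^\infty$ kernel supported in $[-1,1]^d$, with integral one and vanishing moments of orders $1$, $2$ and $3$. Let $f_h$ be the kernel estimator built from the first block. For dyadic $h\in[(\log m/m)^{1/d},1]$, put
$$\psi(h)=C_L\sqrt{\log m/(mh^d)},$$
where $C_L$ is the constant of Appendix A.1. Then $\hat f=f_{\hat h}$, where $\hat h$ is the largest $h$ such that $\|f_h-f_{h'}\|_\infty\le4\psi(h')$ for all smaller $h'$ in this grid.

## 2.3 Existence of strong systems

The power of the test rests on a deterministic statement.

**Theorem 2.** *Let $\beta,L,\gamma>0$. There is $c>0$ with the following property. If $0<\rho<1/2$, $f\in\Sigma(\beta,L)$ and $D_\lambda(f)>\rho$, then some system $W$ satisfies:*

- *(i) $\operatorname{str}(W,f)\ge c\rho^\kappa$ if $(\beta,d)$ is not critical, and $\operatorname{str}(W,f)\ge c\rho^\kappa/\log^{d+3}(1/\rho)$ if it is;*
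- *(ii) $\operatorname{mar}(W,f)\ge c\rho$ if $\beta\le2$, and $\operatorname{mar}(W,f)\ge c\rho^{1+\gamma}$ if $\beta>2$.*

No lower bound on $|\nabla f|$ is assumed, so the level set may have singular points or many components.

For $\beta\le2$, a bounded number of boxes is enough. For $\beta>2$ the proof is a dichotomy. Either the non-convexity is visible on a few boxes of volume of order $\rho^{d/2}$, or the level surface has a local dent. In the second case, smoothness forces the dent to persist along many parallel segments. Each may be too weak to detect alone, but $U_n$ adds up their contributions.

# 3 Optimality of the test

**Theorem 3.** *For every $\beta>0$ there are $L_0$, $c>0$ and $n_0$ such that the following holds for $L\ge L_0$ and $n\ge n_0$. If a test has level $\alpha$ over the $L_0$-Lipschitz members of $\mathcal C_\lambda$, then its power is less than $1-\alpha$ at some $f\in\Sigma(\beta,L)$ with $D_\lambda(f)\ge cr_n$.*

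For $L\ge L_0$, the minimax separation therefore has exact order $r_n$ at every non-critical pair. At critical pairs it lies between $cr_n$ and $Cr_n(\log n)^2$.

*Remark.* Suppose the null densities were also known to belong to $\Sigma(\beta,L)$. Since $D_\lambda$ is 1-Lipschitz in sup-norm, a plug-in test would reach the estimation rate $(\log n/n)^{\beta/(2\beta+d)}$. For every $\beta>1$ this is polynomially smaller than $r_n$. By Theorem 3, any test that reaches it fails to keep its level at some Lipschitz density whose level set is convex.

# 4 Conclusion

The convexity of a positive level set can be tested with no regularity assumption under the null, and the optimal exponent is now known for every Hölder smoothness and every $d\ge2$. Two questions remain.

- What is the exact logarithmic factor at critical pairs?
- Can the same rates be reached by a practical algorithm? Our test searches a countable family of systems, and we make no claim about its computational cost.

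# Appendices

## A Proof of Theorem 1

### A.1 The density estimator

**Lemma 1.** *Let $b=\min(\beta,4)$. For $m$ large and all $f\in\Sigma(\beta,L)$, with probability at least $1-1/m$,*
$$\|\hat f-f\|_\infty\le e_m:=C(\log m/m)^{1/(2+d/b)}.$$

*Proof.* Let $P_m$ be the empirical measure of the first block and $P$ the true law. By the relative Vapnik–Chervonenkis inequality [5, Theorem 5.1], with probability at least $1-1/m$ all axis-parallel boxes $A$ satisfy
$$|P_m(A)-P(A)|\le C\big(\sqrt{P(A)\log m/m}+\log m/m\big).$$
The kernel is a signed mixture of indicators of boxes:
$$K(x)=\int_{[-1,1]^d}\mathbf 1\Big\{x\in\prod_i[y_i,1]\Big\}\,\partial_1\cdots\partial_dK(y)\,dy .$$
Hence $\|f_h-Ef_h\|_\infty\le\psi(h)$ on the whole grid, for a constant $C_L$ depending only on $L$, $d$ and $K$.

The bias is at most $Ch^b$. Let $h_*$ be the largest grid point with $Ch_*^b\le\psi(h_*)$. Then $\hat h\ge h_*$, and so $\|\hat f-f\|_\infty\le6\psi(h_*)\le e_m$. □

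### A.2 The level (point (i))

Condition on the first block, and suppose that $\hat W$ exists. Write $p=f[\hat W]$, $q=\hat f[\hat W]$ and $\Delta=\Delta(\hat W,\hat f)$. The vectors $P'[\hat W]$ and $P''[\hat W]$ are independent, with mean $p$ and covariance at most $\operatorname{diag}(p)/m$. Therefore
$$EU_n=|p-q|^2,\qquad \operatorname{Var}U_n\le\frac{2|p-q|^2|p|}m+\frac{|p|^2}{m^2}.\tag{1}$$
Some null density vanishes on all the sets of $\hat W$, so $\Delta\le|q|\le\|\hat f\|_\infty\|\hat W\|$. Admissibility then gives
$$\frac{|q|+\Delta}{m\Delta^2}\le\frac\alpha{50}.\tag{2}$$
If $f\in\mathcal C_\lambda$, then $|p-q|\ge\Delta$. Since $|p|\le|q|+|p-q|$, inequality (2) yields $x:=|p|/(m|p-q|^2)\le\alpha/50$. By (1) and Chebyshev's inequality, the rejection probability is at most $4(2x+x^2)\le\alpha$.

### A.3 The power (point (ii))

Apply Theorem 2 with $\rho=C\bar r_n/2$. For $C$ and $n$ large, the resulting system satisfies $\operatorname{mar}(W,f)\ge8e_m$. For $\beta\le1$ this follows from the choice of $C$. For $\beta>1$ it follows from the strict inequality $\kappa>2+d/\min(\beta,4)$, on taking $\gamma$ small.

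The margin is 1-Lipschitz in sup-norm. On the event of Lemma 1 we therefore have
$$\operatorname{mar}(W,\hat f)\ge7e_m,\qquad \operatorname{str}(W,\hat f)\ge\tfrac12\operatorname{str}(W,f),\qquad\|\hat f\|_\infty\le L+1 .$$
By Theorem 2(i), $W$ is admissible when $C$ is large. At critical pairs this uses $2\kappa=d+4$.

It follows that $\operatorname{mar}(\hat W,\hat f)\ge2e_m$, and so $|p-q|\le e_m\|\hat W\|\le\Delta/2$. By (2), $x':=|p|/(m\Delta^2)\le\alpha/50$. By (1), the conditional probability of acceptance is at most $16(x'/2+x'^2)\le\alpha/2$. Finally, $1/m\le\alpha/2$ for $n$ large. □

## B Proof of Theorem 2

Hölder balls are nested up to a change of radius, so we may assume $\beta\le4$. Put $F=(f-\lambda)/L_1$. We choose the constant $L_1\ge1$ so large that $|F|\le1$, the Hölder norm of $F$ is at most one, and:

- if $\beta>1$, then $|\nabla F|\le1$ and the first-order Taylor remainder at increment $v$ is at most $|v|^{\min(\beta,2)}$;
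- if $\beta>2$, then $\nabla^2F$ has operator norm at most one.

We rename $\rho/L_1$ as $\rho$. Thus $\mathcal H(\{F\ge\rho\})$ meets $\{F\le-\rho\}$. The set $\{F\ge\rho\}$ is compact, because a uniformly continuous density tends to zero at infinity.

### B.1 Systems with a bounded number of sets

**Lemma 2.** *Let $Q_1,\dots,Q_k$, with $k\le2d+2$, be parallelepipeds of volume at least $v$ on which $F\ge\rho/2$. Let $Q_i'$ be $Q_i$ shrunk by the factor $1/2$ about its centre. Suppose that $\mathcal H(\bigcup Q_i')$ contains an open set $A_0$ of volume at least $v$ on which $F\le-\rho/2$. Then some system has margin at least $c\rho$ and strength at least $c\rho^2v$.*

*Proof.* Identify $Q_i$ with $[-1,1]^d$, and call *corners* the $2^d$ products of intervals $\pm(1/2,1)$. A convex set that meets every corner contains $Q_i'$. Indeed, for any vector $w$, the points of the corner with the signs of $w$ satisfy $\langle w,x\rangle\ge\frac12\sum|w_j|$.

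In each corner of each $Q_i$, and in $A_0$, choose a finite union of dyadic cubes with volume between $c_0v$ and $2c_0v$. If $c_0=c_0(d)$ is small, these sets can be chosen disjoint. They form a system $W$ with $\|W\|\le Cv$.

Let $g\in\mathcal C_\lambda$. Either $g<\lambda$ throughout one of the sets chosen in the corners, or $\{g\ge\lambda\}$ meets every corner and so contains $A_0$. In both cases $|\int_A(f-g)|\ge c\rho v$ for some set $A$ of $W$. □

For $\beta\le1$, write a point $z$ with $F(z)\le-\rho$ as a convex combination of at most $d+1$ points where $F\ge\rho$. Apply Lemma 2 to equal parallel cubes of side $c\rho^{1/\beta}$ centred at these points, taking for $A_0$ the open half-size cube at $z$. The strength is at least $c\rho^{2+d/\beta}$, as required.

### B.2 An extremal simplex

From now on $\beta>1$.

**Lemma 3.** *There are $t\in[\rho,1]$, a compact convex set $K$ with*
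$$\{F\ge t\}\subset K\subset\{F\ge-t\},\tag{3}$$
*and a convex combination $z=\sum\theta_ix_i$ of at most $d+1$ points of $K$, with all $\theta_i>0$, such that:*

- *$F(z)=-t$ and $F(x_i)\ge\rho$, and moreover $F(x_i)\ge t$ whenever $\nabla F(x_i)\ne0$;*
- *if $\nabla F(z)\ne0$, and if $u=\nabla F(z)/|\nabla F(z)|$ and $H=z+u^\perp$, then all $x_i$ lie in $H$, $F\le t$ on $H$, and $\nabla F(x_i)\in[0,\infty)u$.*

*Proof.* Let $Z$ be the set of critical points of $F$ in $\{F\ge\rho\}$. It is compact and non-empty. For $t\ge\rho$ put $S_t=\{F\ge t\}\cup Z$.

The map $t\mapsto S_t$ is continuous for the Hausdorff distance. Left continuity follows from compactness. Right continuity holds because a non-critical point of $\{F\ge t\}$ is a limit of points of $\{F>t\}$.

Hence $t+\min_{\mathcal H(S_t)}F$ is continuous in $t$. It is non-positive at $\rho$ and non-negative at $1$. Choose a zero $t$, put $K=\mathcal H(S_t)$, and let $z$ minimize $F$ on $K$. Carathéodory's theorem provides the points $x_i\in S_t$.

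If $\nabla F(z)\ne0$, minimality gives $K\subset\{\langle x-z,u\rangle\ge0\}$, so all $x_i$ lie in $H$. The open set $\{F>t\}$ lies in $K$, so $F\le t$ on the half-space $\{\langle x-z,u\rangle\le0\}$. A non-critical $x_i$ maximizes $F$ on this half-space, which gives the direction of its gradient. □

Fix a small $\delta>0$, depending only on $d$ and $\beta$, as required in B.4. Put $\beta'=\min(\beta,2)$, and call a point $p$ *steep* if $|\nabla F(p)|\ge t^{1-1/\beta'}/\delta$.

*Suppose that $z$ is not steep.* Let $h=c\rho^{1/\beta'}$ with $c$ small. Move each non-critical $x_i$ by the distance $\sqrt d\,h$ in the direction of its gradient, and leave the others in place. Call the new points $x_i'$. On $x_i'+[-h,h]^d$ the linear Taylor term at $x_i$ is non-negative, so $F\ge\rho/2$. The cube $\sum\theta_ix_i'+[-h,h]^d$ lies within $2\sqrt d\,h$ of $z$, so $F\le-t/2$ on it. Lemma 2 gives strength at least $c\rho^{2+d/\beta'}\ge c\rho^\kappa$.

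*Suppose that $z$ is steep and $\beta\le2$.* Let $Q$ be a box centred at $0$, with half-length $c\rho$ along $u$ and $c\rho^{1/\beta}$ in the other directions. The gradients at $z$ and at the $x_i$ are parallel to $u$. Hence $F\ge\rho/2$ on each $x_i+Q$, and $F\le-\rho/2$ on $z+Q$. Lemma 2 gives strength at least $c\rho^{3+(d-1)/\beta}$.

It remains to treat $2<\beta\le4$ when $z$ is steep. Let $T\subset H$ be the convex hull of the $x_i$, and let $\nabla_HF$ be the projection of $\nabla F$ on $u^\perp$. Then
$$|F|\le t\quad\text{and}\quad|\nabla_HF|\le2\sqrt t\qquad\text{on }T.\tag{4}$$
For the second bound, take $p\in T$ and $v=\nabla_HF(p)$, and note that $t\ge F(p+v)\ge-t+|v|^2/2$.

We say that there is a *local dent* if, for some steep $p\in T$, some $x,x'\in T\cap\mathcal B(p,\delta|\nabla F(p)|)$ and some $\theta\in(0,1)$,
$$(1-\theta)F(x)+\theta F(x')-F((1-\theta)x+\theta x')>\frac t{10d}.\tag{5}$$

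### B.3 The case without a local dent

By induction on the number of points, for every steep $p\in T$ and every convex combination of at most $d+1$ points $y_j\in T\cap\mathcal B(p,\delta|\nabla F(p)|)$,
$$F\Big(\sum w_jy_j\Big)\ge\sum w_jF(y_j)-t/10.\tag{6}$$

**Step 1: the simplex is long.** Put $s(p)=\sum\theta_j|x_j-p|$ and $R=\delta|\nabla F(z)|$. We claim that $s(z)\ge R/2$.

Let $\mu_j=\min(1,R/|x_j-z|)$ and $y_j=z+\mu_j(x_j-z)$. Then $z$ is the convex combination of the $y_j$ with weights proportional to $\theta_j/\mu_j$. The indices with $\mu_j<1$ carry total weight at most $s(z)/R$, and for them $F(y_j)\ge-t$. For the other indices, $y_j=x_j$ lies in $\mathcal B(z,R)$ and is not critical, so $F(y_j)=t$. If $s(z)<R/2$, then (6) gives $F(z)>-t/10$, a contradiction.

For any $p$ we have $s(p)\ge|p-z|$ and $s(z)\le s(p)+|p-z|\le2s(p)$. Hence
$$|\nabla F(p)|\le|\nabla F(z)|+|p-z|\le5s(p)/\delta .$$
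For steep $p$, put $\ell(p)=\delta|\nabla F(p)|/(100(d+1))$. There is then an index $j=j(p)$ with
$$\theta_j|x_j-p|\ge20\,\ell(p).\tag{7}$$
Let $e(p)$ be the unit vector pointing from $p$ to $x_{j(p)}$.

**Step 2: long segments on which the sign of $F$ is constant.** Let $x_i$ be steep. Apply (6) to $x_i$ and $x_i+20\ell(x_i)e(x_i)$. This gives $F\ge7t/10$ on the segment $x_i+[0,2\ell(x_i)]e(x_i)$. Let $x_i'$ be the midpoint of this segment. If $x_i$ is not steep, put $x_i'=x_i$.

Let $I_z=z+[-\ell(z),\ell(z)]e(z)$. By (7), each $p\in I_z$ is a convex combination of the $x_k$ with weights $\theta_k'\ge\theta_k/2$. Applying (6) to $p$ and $2z-p$ gives $F\le-4t/5$ on $I_z$.

Moreover, $I_z$ lies in the convex hull of the $x_i'$. To see this, let $\phi$ be an affine function vanishing at $p\in I_z$, and let $M=\phi(x_i)\ge0$ be its largest value at a vertex. Then $\phi(x_j)\ge-M/\theta_j'$ for all $j$. By (7), $x_i'=(1-\tau)x_i+\tau x_j$ for some $j$ and some $0\le\tau\le\theta_j'/2$. Thus $\phi(x_i')\ge0$. No affine function therefore strictly separates $p$ from the $x_i'$.

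**Step 3: the boxes.** Let $h=c\sqrt\rho$ with $c$ small. For $p=z$ or $p$ a steep vertex, thicken the segment of Step 2 into a box. Its half-lengths are $\ell(p)\ge h$ along $e(p)$, $h$ in the other $d-2$ directions of $H$, and $h^2/|\nabla F(p)|\le h$ along $u$. Its volume is at least $ch^d$.

By (4) and Taylor's formula, $F$ changes by at most $t/10$ when we leave the axis orthogonally within the box. So $F\ge t/2$ on the boxes at the steep vertices, and $F\le-t/2$ on the box at $z$.

At each non-steep vertex take the cube $x_i+[-h,h]^d$, with one axis along $u$. For every $i$, take also the cube $x_i'+hu+[-h,h]^d$. On all these cubes $F\ge\rho/2$. For the second family this uses $\partial_uF(x_i')\ge0$, together with (4) at steep vertices and $\nabla_HF(x_i)=0$ at the others.

Let $B$ be the ball of radius $h/2$ in $u^\perp$. The half-size copies of the positive boxes and cubes contain $x_i'+B$ and $x_i'+hu+B$. Their convex hull therefore contains $I_z+B+[0,h]u$. This set meets the box at $z$ in volume at least $ch^d$. Lemma 2 gives margin at least $c\rho$ and strength at least $c\rho^{2+d/2}\ge c\rho^\kappa$.

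### B.4 The case of a local dent

We first decompose the left side of (5) over scales.

**Lemma 4.** *Let $J=[0,l]$ and $\theta\in(0,1)$. There are $C^2$ functions $\Gamma_j\ge0$, supported in intervals $I_j\subset J$ of lengths $\ell_j$, such that for all $\varphi\in C^2(J)$,*
$$(1-\theta)\varphi(0)+\theta\varphi(l)-\varphi(\theta l)=\sum_j\int\Gamma_j\varphi''.$$
*They satisfy $|\Gamma_j''|\le C/\ell_j$, and each range $[2^k,2^{k+1})$ contains at most $C$ of the $\ell_j$. Here $C$ is an absolute constant.*

*Proof.* The left side equals $\int\Gamma\varphi''$, where $\Gamma(r)=\min((1-\theta)r,\theta(l-r))$.

Fix an even smooth probability density on $[-1,1]$, and let $N_s$ be the convolution of $|r-\theta l|/2$ with its rescaling to $[-s,s]$. Then $N_s$ increases with $s$, and it equals $N_0=|r-\theta l|/2$ when $|r-\theta l|\ge s$. With $s_i=2^{-i-1}l\min(\theta,1-\theta)$,
$$\Gamma=\tilde\Gamma+\sum_{i\ge0}(N_{s_i}-N_{s_{i+1}}),\qquad\tilde\Gamma=\Gamma+N_0-N_{s_0}.$$
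The terms of the series have the required form.

The function $\tilde\Gamma$ is smooth and concave on $J$ and vanishes at its ends. It satisfies $|\tilde\Gamma'|\le1$ and $|\tilde\Gamma''(r)|\le C/\operatorname{dist}(r,\partial J)$. Multiplying it by a smooth Whitney partition of unity of $(0,l)$ gives the remaining terms. □

Below, the constants do not depend on $\delta$. We take $\delta$ small enough for the stated inequalities to hold and for all the sets used to lie in the chart of Step 1.

**Step 1: the level surface as a graph.** Let $p,x,x'$ be as in (5). Put
$$a=|\nabla F(p)|\le1,\qquad G(v)=F(p+av)/a^2,\qquad\varepsilon=t/a^2\in[\rho,\delta^2],\qquad h=\varepsilon^{1/\beta}\le\sqrt\delta .$$
Use orthonormal coordinates $(\xi,\eta)\in\mathbb R^{d-1}\times\mathbb R$ in which $H$ becomes $\{\eta=0\}$ and $\partial_\eta G(0)<0$.

By (4), $|G(0)|\le\delta^2$ and $|\nabla_\xi G(0)|\le2\delta$. Also $|\nabla G(0)|=1$ and $\|\nabla^2G\|\le1$. On the cylinder $|\xi|,|\eta|\le1/10$ we thus have $-\partial_\eta G\in[1/2,2]$, and the $\beta$-Hölder norm of $G$ there is bounded. The implicit function theorem gives
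$$G(\xi,\eta)=\mu(\xi,\eta)\,(b(\xi)-\eta),\qquad 1/2\le\mu\le2,$$
where $|b|\le1/50$ and $b$ has $\beta$-Hölder norm at most $C$.

Let $J$ be the rescaled segment $[x,x']$. On $J$ we have $|\mu(\xi,0)-1|\le4\delta$, and (4) gives
$$|b|\le2\varepsilon,\qquad|\nabla b|\le C\sqrt\varepsilon\qquad\text{on }J.\tag{8}$$
It follows that the left side of (5), formed with $b$ along $J$, is at least $\varepsilon/(20d)$.

The points $(\xi\pm\zeta,\ b(\xi\pm\zeta)-2\varepsilon)$ satisfy $G\ge\varepsilon$. By (3), their midpoint satisfies $G\ge-\varepsilon$. So throughout the chart,
$$b(\xi+\zeta)+b(\xi-\zeta)-2b(\xi)\le8\varepsilon.\tag{9}$$

After a rigid motion, write $\xi=(r,y)\in\mathbb R\times\mathbb R^{d-2}$ with $J\subset\{y=0\}$. When $d=2$, the variable $y$ is absent. Since $\beta\le4$, the second difference of step $h$ in $r$ equals $h^2\partial_r^2b+O(h^\beta)$. Hence (9) gives $\partial_r^2b\le C\varepsilon/h^2$ on $J$.

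**Step 2: choice of a scale.** Apply Lemma 4 to $b(\cdot,0)$. The $j$th term is at most $C\varepsilon\ell_j^2/h^2$. For a small constant $c_1$, the terms with $\ell_j<c_1h$ therefore sum to at most $\varepsilon/(40d)$.

Over the remaining indices, the weights $(h/\ell_j)^\gamma+\ell_j^\gamma+1/\log(1/h)$ have a bounded sum. So there is a term $\Gamma=\Gamma_j$, supported in an interval $I$ of length $\ell\in[c_1h,1]$, and a number $\sigma\le1$, such that
$$\int\Gamma''(r)\,b(r,0)\,dr\ge\sigma\varepsilon,\qquad\sigma\ge c\max\Big\{(h/\ell)^\gamma,\ \ell^\gamma,\ \frac1{\log(1/h)}\Big\}.\tag{10}$$

**Step 3: the dent persists in many flat columns.** Put $Q(y)=\int\Gamma''(r)b(r,y)\,dr$. The function $\Gamma''$ annihilates affine functions and has bounded $L^1$ norm. On $I$, the matrix $\nabla_y^2b(\cdot,y)$ is within $C\ell^{\beta-2}$ of an affine function of $r$. Therefore $\|\nabla^2Q\|\le C\ell^{\beta-2}$.

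Let $Y_*\subset\mathbb R^{d-2}$ be a cube centred at $0$ and made up of
$$M=\lceil\ell^{1-\beta/2}\rceil^{d-2}$$
cubes $Y$ of side $c_2\sqrt{\sigma\varepsilon}$. On $Y_*$,
$$|y|^2\ell^{\beta-2}\le dc_2^2\,\sigma\varepsilon,\tag{11}$$
and in particular $|y|\le Ch$. If $c_2$ is small, then $Q(y)+Q(-y)\ge\sigma\varepsilon$ on $Y_*$. Hence
$$Q(y)\ge\sigma\varepsilon/2\quad\text{on at least half of }Y_*.\tag{12}$$

We claim that on each $I\times Y$ the function $b$ is within $C\varepsilon$ of an affine function $A_Y$. There are two things to check.

*Flatness along $r$.* For $r\pm s\in I$, let $D(y)=b(r+s,y)+b(r-s,y)-2b(r,y)$. We have $\|\nabla^2D\|\le C\ell^{\beta-2}$, and $D(0)\ge-8\varepsilon$ by (8). By (11), $D(y)+D(-y)\ge-C\varepsilon$ on $Y_*$. Together with (9), this gives $|D(y)|\le C\varepsilon$. A continuous function whose second differences are bounded by $C\varepsilon$ is within $C\varepsilon$ of its chord. To see this, take the second difference centred at a point of maximal deviation and reaching the nearer endpoint.

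*Absence of twist.* For $r,r'\in I$ and $y\in Y_*$, (8) and (11) give
$$|\nabla_yb(r,y)-\nabla_yb(r',y)|\le C\sqrt\varepsilon+C|y|\,\ell^{\min(1,\beta-2)}\le C\sqrt\varepsilon,$$
because $\min(1,\beta-2)\ge\beta/2-1$.

Since $Y$ has diameter at most $C\sqrt\varepsilon$, Taylor's formula in $y$ at the centre of $Y$ proves the claim.

Choose $C_2$ such that $|b-A_Y|\le(C_2-1)\varepsilon$, and define the *columns*
$$R_Y=\{(r,y,\eta):\ r\in I,\ y\in Y,\ |\eta-A_Y(r,y)|\le C_2\varepsilon\}.$$
These are $M$ parallelepipeds of equal volume with disjoint interiors. Let $R$ be their union.

**Step 4: every convex set misclassifies part of the columns.** Let $s=c_3\sigma\varepsilon$ with $c_3$ small, and put
$$U^+=R\cap\{\eta<b-s\},\qquad U^-=R\cap\{\eta>b+s\}.$$
Then $\pm G\ge s/2$ on $U^\pm$. We claim that every convex set $S$ satisfies
$$V(U^+\setminus S)+V(U^-\cap S)\ge c\sigma V(R).\tag{13}$$

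Fix $y$ in the interior of a cube $Y$, with $Q(y)\ge\sigma\varepsilon/2$. Let $w$ be the area of the section at $y$ of $(U^+\setminus S)\cup(U^-\cap S)$. Let $k(r)$ be the length of the vertical section of $S\cap R_Y$ at $(r,y)$, and put $k_0=b(\cdot,y)-A_Y(\cdot,y)+C_2\varepsilon\ge\varepsilon$. Then $\int_I|k-k_0|\le w+s\ell$.

The function $k$ is concave on the interval $I'$ where the section is non-empty, and it vanishes elsewhere. Above each point of $I\setminus I'$, a length at least $\varepsilon/2$ is misclassified. So $I\setminus I'$ has length at most $2w/\varepsilon$.

Compose $k$ with the increasing affine map from $I$ onto $I'$ to get a function $\tilde k$ that is concave on the interior of $I$. If $I'$ has length zero, take $\tilde k=0$. The affine map moves points by at most $2w/\varepsilon$, and $k$ has total variation at most $4C_2\varepsilon$. Hence $\int_I|\tilde k-k|\le Cw$. Since $\int\Gamma''\tilde k\le0$,
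$$\frac{\sigma\varepsilon}2\le Q(y)=\int\Gamma''k_0\le\int\Gamma''(k_0-\tilde k)\le\frac C\ell\,(w+s\ell).$$
For $c_3$ small this gives $w\ge c\sigma\varepsilon\ell$. Integrating in $y$ and using (12) proves (13).

**Step 5: the system.** We now use a grid argument familiar in property testing [7, 18]. Divide each column into $k^d$ congruent cells by a regular grid. The boundary of a convex set meets at most $Ck^{d-1}$ of them. Indeed, after mapping the column onto the unit cube, these cells lie within $\sqrt d/k$ of the boundary of a convex subset of $[-1,2]^d$. This neighbourhood has volume at most $C/k$.

Take $k=\lceil C_3/\sigma\rceil$ with $C_3$ large. The cells that meet $\partial S$ then account for at most half of the right side of (13).

Intersect each open cell with $U^+$ and with $U^-$, and return to the original coordinates. Replace each non-empty set so obtained by a finite union of dyadic cubes inside it, with at least half its volume. This gives a system $W$ of at most $N=2k^dM$ sets, each of volume at most $v=a^dV(R_Y)/k^d$.

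Let $g\in\mathcal C_\lambda$, and apply (13) to the rescaled set $\{g\ge\lambda\}$. The sets of $W$ that are *entirely* misclassified have total volume at least $c\sigma Nv$. On each of them, $f-g$ has constant sign and $|f-g|\ge c\sigma t$. By the Cauchy–Schwarz inequality,
$$\Delta(W,f)\ge c\sigma^2t\,v\sqrt N,\qquad\text{while}\qquad\|W\|\le v\sqrt N .$$
Put $\omega=1-(\beta-2)(d-2)/4$. Since $a^2\varepsilon=t$,
$$v\sqrt N\ge c\,a^d\,\varepsilon\ell\,(\sigma\varepsilon)^{(d-2)/2}\,\sigma^{d/2}\sqrt M\ge c\,\sigma^{d-1}t^{d/2}\ell^\omega .$$
As $t\ge\rho$, we conclude that
$$\operatorname{mar}(W,f)\ge c\sigma^2\rho,\qquad\operatorname{str}(W,f)\ge c\,\sigma^{d+3}\ell^\omega\rho^{2+d/2}.$$

By (10) and $\ell\ge c_1h\ge c_1\rho^{1/\beta}$, the margin is at least $c\rho^{1+\gamma}$. For the strength we may decrease $\gamma$, so assume $(d+3)\gamma\le|\omega|$ when $\omega\ne0$. The three lower bounds in (10) then settle the three cases.

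- If $\omega>0$, then $\sigma^{d+3}\ell^\omega\ge ch^\omega\ge c\rho^{\omega/\beta}$. Here $2+\frac d2+\frac\omega\beta=\frac{d+10}4+\frac d{2\beta}=\kappa$.
- If $\omega<0$, then $\sigma^{d+3}\ell^\omega\ge c$, and $\kappa=2+d/2$.
- If $\omega=0$, the pair is critical. Then $\sigma^{d+3}\ge c/\log^{d+3}(1/\rho)$, and again $\kappa=2+d/2$.

This completes the proof of Theorem 2. □

## C Proof of Theorem 3

### C.1 A common reduction

A dilation $f\mapsto s^df(s\,\cdot)$ changes $\lambda$, the defect and the Hölder norms by fixed factors. We may therefore assume that $\lambda$ is small.

In any dimension, let $\chi$ denote a smooth function with values in $[0,1]$, equal to $1$ on $\mathcal B(0,2)$ and supported in $\mathcal B(0,3)$. Let $\nu$ be a smooth compactly supported density, bounded by $\lambda/2$ and vanishing on $\mathcal B(0,4)$.

For small $\rho$, the functions $\Phi$ used below are uniformly bounded on $\mathcal B(0,3)$ and positive outside $\mathcal B(0,2)$. Fix $\mu>0$ such that $|\mu\Phi|\le1/2$ on $\mathcal B(0,3)$, and put
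$$f_\Phi=\lambda\chi\,(1-\mu\Phi)+c_\Phi\,\nu,$$
where $c_\Phi\in[1/2,1]$ makes $f_\Phi$ a density. Then $\{f_\Phi\ge\lambda\}=\{\Phi\le0\}$.

We use the chi-square method [13]. Let $\Phi'$ be random and equal to $\Phi$ outside $\mathcal B(0,2)$, and let $\Phi''$ be an independent copy. The chi-square divergence of $Ef_{\Phi'}^{\otimes n}$ from $f_\Phi^{\otimes n}$ equals $E(1+S)^n-1\le Ee^{nS}-1$, where
$$S=\lambda\mu^2\int\frac{(\Phi'-\Phi)(\Phi''-\Phi)}{1-\mu\Phi}+\frac{\lambda^2\mu^2}{c_\Phi}\int(\Phi'-\Phi)\int(\Phi''-\Phi).\tag{14}$$
If $Ee^{nS}\le1+(1-2\alpha)^2$, the two error probabilities of any test sum to more than $2\alpha$.

We verify this bound for $\rho=cr_n$, with $c$ small and $n$ large. In each construction the null densities are uniformly Lipschitz. The alternatives have uniformly bounded Hölder norm, and their defect is at least a fixed multiple of $\rho$.

Write $x=(\xi,\eta)$ and $\xi=(r,y)$ as before. Let $e_1$ be the unit vector of the $r$-axis, and put $h=\rho^{1/\beta}$.

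### C.2 The range $\beta\le2$

Let $\Phi_0=w(\xi)+\eta+\eta^2$, where $w$ is smooth and convex, vanishes for $|\xi|\le1/2$, and is at least $1$ for $|\xi|\ge1$. Let $\phi$ be smooth and compactly supported, with $|\phi|\le1$, $\phi(0)=1$ and $\phi(\pm e_1)=-1$.

*Case $\beta\le1$.* The null is $\Phi=\Phi_0$. The alternative is $\Phi'=\Phi_0+\rho\phi((x-x_j)/h)$. Here $x_j$ is uniform among $N\ge c/h$ points of $[-\frac14,\frac14]e_1$, chosen so that the bumps have disjoint supports. The points $x_j$ and $x_j\pm he_1$ show that the defect is at least $\lambda\mu\rho$. By (14),
$$Ee^{nS}\le\exp(Cn\rho^2h^{2d})+N^{-1}\exp(Cn\rho^2h^d).$$
This tends to $1$ when $n\rho^\kappa$ is a small enough multiple of $\log n$.

*Case $1<\beta\le2$.* The alternative is $\Phi=\Phi_0+\rho\phi(x/h)$. The null is
$$\Phi'=\Phi_0+\rho\,\phi(x/h)\,\big(1-\chi(\Phi_0/\rho)\big).$$
It has the same sign as $\Phi_0$ and a bounded gradient. The two functions differ by at most $\rho$, on a set of volume at most $C\rho h^{d-1}$. Hence $nS\le Cn\rho^{3+(d-1)/\beta}$, which is small.

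### C.3 A small island

Take as alternative and null
$$\Phi=(|x|^2-\tfrac14)(|x-e_1|^2-\rho),\qquad\Phi'=(|x|^2-\tfrac14)\max(|x-e_1|^2-\rho,\ \rho).$$
Then $\{\Phi'\le0\}$ is a ball. The function $\Phi$ is a polynomial with bounded coefficients, and the points $0$, $\frac34e_1$ and $e_1$ show that the defect is at least $c\rho$. The two functions differ by at most $C\rho$, on a ball of radius $\sqrt{2\rho}$. So $S\le C\rho^{2+d/2}$.

This gives the lower bound $cn^{-1/(2+d/2)}$ for every $\beta$. It proves the theorem when $d\ge4$ and $\beta\ge\beta_*$.

### C.4 A dent that is an average of null densities

Let $2<\beta\le4$, so that $h\ge\sqrt\rho$.

**The alternative.** Put $\Psi(\xi)=(1+|\xi|^2)^{\beta/2}-5r^2$ and
$$\Phi=|y|^2+\eta+\eta^2+\rho\Psi(\xi/h).$$
Since $\rho\Psi(\xi/h)=(h^2+|\xi|^2)^{\beta/2}-5h^{\beta-2}r^2$, the $\beta$-Hölder norm of $\Phi$ on $\mathcal B(0,3)$ is bounded. For $\beta=4$, $\Phi$ is a polynomial with bounded coefficients, so that construction also serves for every $\beta>4$. We have $\Phi(0)=\rho$ and $\Phi(\pm he_1)\le-\rho$, so the defect is at least $\lambda\mu\rho$.

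**Random convex functions.** Let $\Theta(\xi)=5r^2\chi(\xi/R)$. The Hessian of $(1+|\xi|^2)^{\beta/2}$ is at least $\beta(1+|\xi|^2)^{\beta/2-1}$ times the identity. The Hessian of $5r^2-\Theta$ is bounded independently of $R$ and vanishes for $|\xi|\le2R$. Fix $R$ so large that the Hessian of $\Psi+\Theta$ is at least the identity, and put
$$\Phi_1=\Phi+\rho\,\Theta(\xi/h).$$

Let $Z(y)=\sum_{k\in\mathbb Z^{d-2}}s_k\varphi(y-k)$. Here the $s_k$ are independent uniform signs, and the translates of $\varphi\ge0$ form a smooth partition of unity, with $\varphi$ supported in $(-1,1)^{d-2}$. For $d=2$, $Z$ is a single sign. The variable $Z(y)$ is symmetric and $|Z|\le1$. Moreover $E|Z(y)|\ge c$, since only a bounded number of signs are involved at each $y$.

Fix $B$ such that $B\,E|Z(y)|\ge2\max\Theta$ for all $y$. For $R'\ge2R$, put
$$\Phi_2=\Phi_1+\rho B\,\chi\Big(\frac\xi{R'h}\Big)Z\Big(\frac y{R'\sqrt\rho}\Big).$$
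In a direction $(\dot\xi,\dot\eta)$ with $\dot\xi=(\dot r,\dot y)$, the second derivative of $\Phi_1$ is at least $|\dot y|^2+\rho|\dot\xi|^2/h^2$. That of the added term is at most $CB/R'^2$ times this quantity in absolute value. Fix $R'$ large. Then $\Phi_2$ is convex for every choice of signs, and $E\Phi_2=\Phi_1$.

**Correcting the mean without changing the sign.** By the symmetry of $Z$, on the support of $\Theta(\xi/h)$ we have $E|\Phi_2|\ge\rho B\,E|Z|\ge2\rho\max\Theta$. Define
$$\Phi_3=\Phi_2-\rho\,\Theta(\xi/h)\,\frac{|\Phi_2|}{E|\Phi_2|},$$
the last term being zero off that support. Then $\Phi_3$ has the same sign as $\Phi_2$, and $E\Phi_3=\Phi$. Finally put
$$\Phi'=\zeta\Phi_3+(1-\zeta)\Phi,\qquad\zeta=\chi\big(\Phi_1/(B\rho)\big).$$
Where $\zeta<1$ we have $|\Phi_1|>2B\rho$, so $\Phi$, $\Phi_2$ and $\Phi_3$ have the same sign there. Therefore
$$\{\Phi'\le0\}=\{\Phi_2\le0\}\ \text{ is convex},\qquad E\Phi'=\Phi .$$
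The functions $\Phi'$ are uniformly Lipschitz on $\mathcal B(0,3)$. Indeed, $\zeta$ and the ratio $|\Phi_2|/E|\Phi_2|$ are bounded and $C/\rho$-Lipschitz where they are used, and in $\Phi'-\Phi$ they multiply Lipschitz terms of size $O(\rho)$.

**The divergence.** We have $|\Phi'-\Phi|\le C\rho$, and the difference is supported in $\{|\xi|\le3R'h,\ |\Phi_1|\le3B\rho\}$. The sections of this set in the $\eta$ direction have length at most $C\rho$, because they lie near the simple roots $0$ and $-1$ of $\eta+\eta^2$.

At most $M=C(h/\sqrt\rho)^{d-2}$ signs affect $\Phi'$. Each does so on a set of volume at most $v=C\rho\,h\,\rho^{(d-2)/2}$. By (14), $ES=0$, and changing one sign of $\Phi'$ or $\Phi''$ changes $S$ by at most $C\rho^2v$.

The bounded differences lemma [16] states that a centred function $X$ of independent variables, with coordinatewise oscillations $c_k$, satisfies $Ee^X\le\exp(\sum c_k^2/8)$. It gives
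$$Ee^{nS}\le\exp(Cn^2M\rho^4v^2)=\exp\Big(C\big(n\rho^{\frac{d+10}4+\frac d{2\beta}}\big)^2\Big).$$
The right side is as close to $1$ as required when $n\rho^{(d+10)/4+d/(2\beta)}$ is a small constant.

This proves the theorem for $2<\beta\le\beta_*$ and, through the polynomial case, for $d\le4$ and $\beta\ge4$. Together with C.2 and C.3, all cases are covered. □
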